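# The Resolution and Sample Size That Multiscale Fisher Scans Need for Uniform Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The MultiFIT procedure of Gorsky and Ma tests the independence of two random vectors through Fisher's exact tests on dyadic $2\times2$ tables. We determine how far its consistency can be strengthened to uniform power. The alternatives have uniform univariate margins and depart from independence by at least $\delta\le2^{-16}$ in Kolmogorov distance. Let $d$ be the larger dimension of the two vectors, $L=\log_2(1/\delta)$ and $m=\min(d,\sqrt{dL})$.

We show that the resolution needed to expose every such alternative has exact order $mL$. Among Bonferroni-type scans with preassigned thresholds, the logarithm of the best possible sample size has exact order $L+m\log L$. For fixed $\delta$ these scans need resolution $\Theta(\sqrt d)$ and $e^{\Theta(\sqrt d)}$ observations, although $O(d\log d)$ observations suffice for other tests.

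In fixed dimension, the optimal separation rate of scans that stop at resolution $R$ is $n^{-1/2}+2^{-R/d}$, with the second term multiplied by $R+1$ when the two dimensions are equal. The lower bounds on resolution extend to adaptive MultiFIT with holistic correction and the default selection threshold, for $n\ge256$.

## 1 Introduction

A test of multivariate independence is judged by its validity, its cost, and the alternatives it can detect. Tests built from $2\times2$ tables do well on the first two counts. Ma and Mao (2019) scan two scalar variables with Fisher's exact test. Gorsky and Ma (2022) extend the scan to random vectors under the name MultiFIT, and add a coarse-to-fine rule for selecting tables. Kang, Mao and Ma (2026) treat conditional independence in a similar way.

Less is known about power. Gorsky and Ma prove that every dependence appears in some table. They deduce consistency against each fixed alternative when exhaustive testing goes deep enough, but give no bound on the depth. Berrett (2022) observes that the convergence is not uniform, and Schrab et al. (2022) report limitations in simulations. Uniform guarantees are available for other tests, under conditions on the binary expansion (Zhang, 2019) or on smoothness (Berrett, Kontoyiannis and Samworth, 2021).

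We measure dependence by the largest departure from independence on a box, in the tradition of Blum, Kiefer and Rosenblatt (1961). This requires no smoothness, and it is a natural scale for a method that counts observations in rectangles. We ask (i) how deep a scan must go, and (ii) how many observations it needs when its thresholds are preassigned in the best possible way. We answer both questions with bounds that match up to constants, jointly in the dimension and the strength of the dependence. For (ii) the match is on the logarithmic scale. In fixed dimension we determine the required depth up to an additive constant.

The closest mathematical work concerns binary variables. Approximating a conjunction of $d$ bits within $\delta$ takes a polynomial of degree $\Theta(m)$ (Nisan and Szegedy, 1994; Buhrman et al., 1999), a fact closely tied to approximate inclusion–exclusion (Linial and Nisan, 1990). It leads to $e^{\Omega(\sqrt d)}$ lower bounds for correlational queries (Gollakota, Karmalkar and Klivans, 2020) and for sparse polynomials (see Chattopadhyay, Dahiya and Lovett, 2025). Our lower bounds start from the same degree bound.

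Applied directly to continuous variables, these results only place the required resolution between the orders $m$ and $m\log(d/\delta)$. Neither is the answer in general. We close this gap and identify the factor $L^{\Theta(m)}$ in the sample size. For the upper bounds we adapt two existing ideas. The first is the use of weighted paths for search with variable evaluation times (Ambainis, 2010; Belovs, 2013; Jeffery, 2022; Vihrovs, 2025). The second is the truncated product of power series of Sherstov (2013).

Section 2 states the results and Section 3 gives an example. Complete proofs are in Supplement S1.

## 2 Method

We define the tables and the class of scans in Section 2.1. Section 2.2 gives bounds that hold in all dimensions, Section 2.3 sharpens them in fixed dimension, and Section 2.4 draws the consequences for MultiFIT.

### 2.1 Tables, scans and the strength of dependence

Let $F$ be the law of $(\mathbf X,\mathbf Y)$ on $[0,1)^{D_x}\times[0,1)^{D_y}$, from which we observe $n$ i.i.d. pairs. Put $D=D_x+D_y$, $d=\max(D_x,D_y)$ and $F^0=F_{\mathbf X}\otimes F_{\mathbf Y}$. **Throughout, every univariate margin is uniform**, as it is after a population CDF transform of continuous variables. The dependence within each vector is arbitrary.

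A *box* is a product of half-open intervals. We define
$$\kappa(F)=\sup_{\text{boxes }Q}|F(Q)-F^0(Q)|.$$
The results of this section also hold with the supremum restricted to lower orthants, which gives the usual Kolmogorov distance, because our lower bounds use only orthants.

A dyadic interval of *level* $j$ has the form $[(i-1)2^{-j},i2^{-j})$. A *cuboid* is a product of dyadic intervals, and its *resolution* is the sum of their levels. The cuboids with a given vector of levels form a *stratum*.

A *table* $T$ arises by halving a cuboid $C$ along one coordinate of $\mathbf X$ and one of $\mathbf Y$. Its resolution is that of $C$. There are $M_r=D_xD_y2^r\binom{r+D-1}{D-1}$ tables of resolution $r$. We write $p_T$ for the two-sided Fisher $p$-value: the total hypergeometric probability of the outcomes no more likely than the observed one.

Let $\pi_{uv}$ be the cell probabilities of a table. We call $F$ **$R$-hidden** if $\pi_{00}\pi_{11}=\pi_{01}\pi_{10}$ on every table of resolution at most $R$.

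Fix $\alpha\in(0,1/4)$. A **scan** assigns nonrandom thresholds $t_T\ge0$ with $\sum_Tt_T\le\alpha$, and rejects if $p_T\le t_T$ for some $T$. It may use infinitely many tables, and it has level $\alpha$ at every sample size. Exhaustive MultiFIT with Bonferroni or Holm correction, whether holistic or resolution-specific, is a scan.

Our upper bounds use the scan $\mathcal S_R$ that gives threshold $\alpha2^{-r-1}/M_r$ to each table of resolution $r\le R$.

### 2.2 Sharp resolution and sample size

Let $R(\delta)$ be the least $R$ such that no $F$ with $\kappa(F)\ge\delta$ is $R$-hidden. Let $N(\delta)$ be the least $n$ at which some scan has power at least $0.9$ against every such $F$. In this subsection,
$$0<\delta\le2^{-16},\qquad L=\log_2(1/\delta),\qquad m=\min(d,\sqrt{dL}).$$

**Theorem 2.1 (Resolution).** *There is an absolute constant $C$ such that, for all $D_x$, $D_y$ and $\delta$,*
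$$mL/224\le R(\delta)\le CmL.$$

The required resolution thus has order $\sqrt d\,L^{3/2}$ when $L\le d$, and order $dL$ when $L\ge d$. The lower bound holds for every fixed choice of nested dyadic partitions into intervals, so moving the cut points cannot improve the order.

A table that shows some dependence may still show too little to be detected. The next theorem accounts for this, with no limit on the resolution.

**Theorem 2.2 (Sample size).** *There is a constant $C$, depending only on $\alpha$, such that*
$$\tfrac14\,\delta^{-1/4}L^{m/70}\le N(\delta)\le\delta^{-2}L^{Cm}.$$
*In particular, $\log N(\delta)\asymp L+m\log L$. The upper bound is attained by $\mathcal S_R$ for every $R\ge CmL$. For the lower bound there is a single $F$ with $\kappa(F)\ge\delta$ such that, whenever $n\le\frac14\delta^{-1/4}L^{m/70}$,*
$$\mathrm P_F(p_T\le t)\le2t\quad\text{for every table }T\text{ and every }t\ge0.$$

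The exponential cost is not inherent in the testing problem. Consider Fisher's test of $\{\mathbf X\in A\}$ against $\{\mathbf Y\in B\}$, for all boxes $A,B$ on a grid of mesh $\delta/(16D)$, with Bonferroni correction. By Lemma S1.2 this has power $0.9$ with $O(D\delta^{-2}\log(D/\delta))$ observations, though its running time is exponential in $D$.

*Sketch of proof for Theorems 2.1 and 2.2.* For the upper bounds we approximate the indicator of a box by a linear combination of coarse cuboids with small coefficients. Deciding whether a coordinate lies in an interval takes a random number of binary digits. This number has a geometric tail whatever the copula. We encode the digits that are read as a weighted tree. With high probability, its Laplacian has a zero eigenvalue if the point is in the box and a spectral gap otherwise. A polynomial in the Laplacian then gives the approximation, without a factor $\log d$.

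For the lower bounds we place a moment-matching distribution near the point $(1/3,\dots,1/3)$. Each coordinate carries one bit of the signal, spread over a number of levels proportional to $L$. A table must read order $m$ of these bits to see anything. Each bit costs order $L$ in resolution and reduces the effect by a factor of order $L$.

### 2.3 Exact rates in fixed dimension

Define
$$b(R)=\begin{cases}2^{-R/d},&D_x\ne D_y,\\ (R+1)2^{-R/d},&D_x=D_y.\end{cases}$$

**Theorem 2.3.** *There are positive constants $c,C$, depending only on $D$ and $\alpha$, such that the following hold for all $R\ge0$ and $n\ge1$.*

*(i) The supremum of $\kappa(F)$ over $R$-hidden $F$ lies between $c\,b(R)$ and $C\,b(R)$.*

*(ii) The scan $\mathcal S_R$ has power at least $0.9$ whenever $\kappa(F)\ge C\{n^{-1/2}+b(R)\}$.*

*(iii) There is an $F$ with $\kappa(F)\ge c\{n^{-1/2}+b(R)\}$ against which every scan confined to resolutions at most $R$ has power below $1/2$.*

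For two scalar variables, (i) is the classical order of discrepancy of two-dimensional nets (Niederreiter, 1992). The slower decay in higher dimensions comes from dependence within the vectors. A cube of side $2^{-j}$ has resolution $dj$, yet it can carry probability $2^{-j}$.

### 2.4 Practical considerations for MultiFIT

MultiFIT tests all tables up to a resolution $R^*$. From there to $R_{\max}$, a table with $p$-value below $p^*$ causes the tables on its four half cuboids to be tested. The defaults are $p^*=(D_xD_y\log_2n)^{-1}$ and $R_{\max}=\lfloor\log_2(n/10)\rfloor$. Under the holistic correction, this selection does not escape the lower bounds on resolution.

**Corollary 2.1.** *Run MultiFIT with holistic Bonferroni or Holm correction, any $R^*\le R_{\max}$, and $p^*\le1/(8D_xD_y)$. The default $p^*$ qualifies when $n\ge256$.*

*(i) If $\delta\le2^{-16}$ and $R_{\max}<mL/672$, the power is at most $2\alpha$ against some $F$ with $\kappa(F)\ge\delta$.*

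*(ii) The power is at most $2\alpha$ against some $F$ with $\kappa(F)\ge c_D\,b(R_{\max})$, where $c_D>0$ depends only on $D$.*

With the default $R_{\max}$, the uniform separation rate is therefore no better than $n^{-1/d}$. For two four-dimensional vectors, as in the flow cytometry analysis of Gorsky and Ma, it is no better than $n^{-1/4}\log n$.

Theorem 2.3 also gives the remedy. In fixed dimension, a scan that stops at resolution $R$ can attain the rate $n^{-1/2}$ if and only if
$$R\ge\frac d2\log_2n+\mathbf 1(D_x=D_y)\,d\log_2\log_2n-O(1).$$
Each observation lies in $\binom{R+D}{D}$ cuboids of resolution at most $R$, and empty tables can be skipped. At this depth $\mathcal S_R$ therefore evaluates $O(n\log^Dn)$ tables.

## 3 Example: a nearly deterministic relationship that scans miss

The exponential cost is not confined to weak dependence.

**Theorem 3.1.** *Let $D_x=d$, $D_y=1$ and $\gamma\in(0,1/2)$. There are a law $F$ with $\mathbf X$ exchangeable, and a cube $Q$ centered in $[0,1)^d$, with the following properties.*

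*(i) The events $\{\mathbf X\in Q\}$ and $\{Y<1/2\}$ differ with probability at most $\gamma$.*

*(ii) $F$ is $R$-hidden for every $R<\sqrt{\gamma d}-1$.*

*(iii) If $n\le2^{\sqrt{\gamma d}-2}$, every scan has power at most $2\alpha$.*

For $\gamma=0.01$, the single statistic $\max_l|X_l-1/2|$ predicts with 99% accuracy on which side of its median $Y$ falls. Still, every scan needs $e^{\Omega(\sqrt d)}$ observations, even one whose thresholds were chosen with knowledge of $F$. By Theorem 2.2, no example of fixed strength can require more than $e^{O(\sqrt d)}$.

## 4 Conclusion

We have determined the order of the resolution, and of the log sample size, that dyadic Fisher scans need for uniform power in Kolmogorov distance. In fixed dimension, a deeper scan restores the parametric rate with a nearly linear number of tables. As the dimension grows, no depth and no preassigned allocation of the level avoids a cost exponential in $\sqrt d$.

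Our constants are not optimized, so the bounds describe rates and not performance at particular sample sizes. We have not analyzed empirical rank transforms, permutation-calibrated thresholds, or adaptive selection combined with the resolution-specific correction.

For binary data, Diakonikolas, Kane and Ren (2025) learn disjunctions agnostically in time $e^{\tilde O(d^{1/3})}$ by adapting to the covariate distribution. This suggests studying tables that are not dyadic and are chosen from the marginal samples.

# Supplementary Material

## S1 Technical proofs

We first prove six lemmas. Two relate tables to covariances and to power, two approximate a box by cuboids, and two prepare the lower bounds.

**Definition S1.1 (Strength of a table).** For a table $T$ on a cuboid $C$, let
$$\Delta_T=\frac{|\pi_{00}\pi_{11}-\pi_{01}\pi_{10}|}{F(C)}=\Big|\pi_{uv}-\frac{\pi_{u\cdot}\pi_{\cdot v}}{F(C)}\Big|,$$
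where the second equality holds for each cell $(u,v)$. Let $\mu_T$ be the least of $\pi_{0\cdot},\pi_{1\cdot},\pi_{\cdot0},\pi_{\cdot1}$, so that $\Delta_T\le\mu_T$. The *strength* of $T$ is $\eta_T=\Delta_T/\sqrt{\mu_T}$, taken to be zero if $\mu_T=0$.

**Lemma S1.1.** *Let $A$ and $B$ be cuboids for $\mathbf X$ and $\mathbf Y$, of resolutions $a$ and $b$. If $\eta_T\le\eta$ for all tables of resolution at most $a+b-2$, then*
$$|F(A\times B)-F^0(A\times B)|\le ab\,\eta\sqrt{\min\{F_{\mathbf X}(A),F_{\mathbf Y}(B)\}}.$$
*In particular, an $R$-hidden $F$ agrees with $F^0$ on all cuboids of resolution at most $R+2$.*

*Proof.* We may assume $a,b\ge1$ and $F_{\mathbf X}(A)>0$. Choose chains $A_0\supset\dots\supset A_a=A$ and $B_0\supset\dots\supset B_b=B$ that start from the whole spaces and halve one side at each step. Put $P_{ij}=F(A_i\times B_j)$. Telescoping in $i$ gives
$$P_{ab}-P_{a0}P_{0b}=\sum_{i<a}\frac{P_{a0}}{P_{i+1,0}}\Big(P_{i+1,b}-P_{ib}\frac{P_{i+1,0}}{P_{i0}}\Big).$$
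Terms with $P_{ib}=0$ vanish. In the others, telescoping the ratios $P_{i+1,j}/P_{ij}$ in $j$ shows that the bracket equals
$$\sum_{j<b}\frac{P_{ib}}{P_{i,j+1}}\Big(P_{i+1,j+1}-\frac{P_{i+1,j}P_{i,j+1}}{P_{ij}}\Big).$$

The last bracket is $\pm\Delta_T$ for a table on $A_i\times B_j$. Its absolute value is at most $\eta\sqrt{\min(P_{i+1,0},P_{i,j+1})}$. Both ratios in front of it are at most one, and
$$\frac{P_{a0}}{\sqrt{P_{i+1,0}}}\le\sqrt{P_{a0}},\qquad\frac{P_{ib}}{\sqrt{P_{i,j+1}}}\le\sqrt{P_{0b}}.$$
Each of the $ab$ terms is thus at most $\eta\sqrt{\min(P_{a0},P_{0b})}$ in absolute value. ∎

**Lemma S1.2.** *For any $2\times2$ table, dyadic or not, let $z=\sqrt n\,\eta_T\ge2$. Then $p_T\le8e^{-z^2/16}$ with probability at least $1-4/z$.*

*Proof.* By the symmetries of Fisher's test, assume $\mu:=\mu_T=\pi_{0\cdot}$. Let $n_{uv}$ be the cell counts, $n_C$ their sum, and $\beta=\pi_{\cdot0}/F(C)$. With $0/0=0$, write
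$$V:=n_{00}-\frac{n_{0\cdot}n_{\cdot0}}{n_C}=(n_{00}-\beta n_{0\cdot})-\frac{n_{0\cdot}}{n_C}(n_{\cdot0}-\beta n_C).$$
The first term has mean $\pm n\Delta_T=\pm z\sqrt{n\mu}$ and variance at most $n\mu$. The second is at most $\sqrt{n_{0\cdot}}\,|n_{\cdot0}-\beta n_C|/\sqrt{n_C}$ in absolute value. By Cauchy–Schwarz, this has expectation at most $\sqrt{n\mu}/2$.

Since $n\mu\ge z^2$, the inequalities of Markov and Chebyshev show that, with probability at least $1-3/z-1/z^2$,
$$v:=|V|\ge z\sqrt{n\mu}/2\ge2\quad\text{and}\quad n_{0\cdot}\le2n\mu.$$

Fix such a sample. Let $H$ have the null hypergeometric law with the observed margins. Hoeffding's (1963) inequality for $n_{0\cdot}$ draws without replacement gives
$$\tau:=\mathrm P(|H-\mathrm EH|\ge v/2)\le2e^{-v^2/(2n_{0\cdot})}\le2e^{-z^2/16}.$$
The law of $H$ is unimodal, with a mode within one of its mean. On the observed side, at least $v/2$ integers lie at distance between $v/2$ and $v$ from the mean. Each is at least as likely as the observed value, whose probability is therefore at most $2\tau/v$. At most $v+1$ integers lie within $v/2$ of the mean. Hence $p_T\le\tau+(v+1)2\tau/v\le4\tau$. ∎

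Since $M_r\le D^2(2D)^r$, Lemma S1.2 shows that $\mathcal S_R$ has power at least $0.9$ whenever some table of resolution $r\le R$ satisfies
$$\eta_T\ge C_\alpha\sqrt{(r+1)\log(2D)/n}.\tag{S1}$$

**Definition S1.2 (Cost).** A function has *cost $(r,w)$* if it is a finite linear combination of indicators of cuboids of resolution at most $r$, with absolute coefficients summing to at most $w$. A product of functions of costs $(r,w)$ and $(r',w')$ has cost $(r+r',ww')$.

**Lemma S1.3.** *Let $A=I_1\times\dots\times I_s$ be a nonempty box, $K\ge1$ an integer, and $q=\lceil37\sqrt s\rceil$. There is $f:[0,1)^s\to[0,1]$ of cost $(Kq,(18K)^q)$ such that, under every law with uniform margins,*
$$\mathrm P(|f-\mathbf 1_A|>0.01)\le2000\cdot2^{-K}.$$

*Proof.* Call $x_l$ *outside* at level $j$ if the level-$j$ interval containing it misses $I_l$. Call it *undecided* if that interval meets both $I_l$ and its complement. At most two intervals are undecided at each level.

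For $k\ge0$, let $u_{lk}(x)$ indicate that $x_l$ is undecided at level $K+k$. Let $v_{l0}(x)$ indicate that it is outside at level $K$. For $k\ge1$, let $v_{lk}(x)$ indicate that it is outside at level $K+k$ and undecided at level $K+k-1$. Each of these functions is a sum of at most $2K$ indicators of dyadic intervals of level at most $K+k$. Also $u_{lk}+v_{lk}\le1$.

*The operator.* Take a tree with root $o$ and $s$ infinite arms, whose vertices are $(l,k)$ for $k\ge0$. Write $(l,-1)=o$. The edge $(l,k)$ joins vertex $(l,k-1)$ to vertex $(l,k)$ and has conductance $c_k=(3/2)^k$. Give each vertex a mass $\omega$ equal to twice the sum of its incident conductances. Thus $\omega(o)=2s$ and $\omega(l,k)=5c_k$.

On $\ell^2(\omega)$ define
$$\mathcal E_x(\phi)=\sum_{l,k}c_k\Big[u_{lk}(x)\{\phi(l,k)-\phi(l,k-1)\}^2+v_{lk}(x)\,\phi(l,k-1)^2\Big].$$
Then $0\le\mathcal E_x(\phi)\le\|\phi\|^2$. So $\mathcal E_x$ is the quadratic form of a self-adjoint operator $H_x$ with spectrum in $[0,1]$.

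Let $e_o$ be the unit vector at the root and $\mathsf T_q$ the Chebyshev polynomial of degree $q$. Set
$$f(x)=\langle e_o,\Phi(H_x)e_o\rangle,\qquad\Phi(\xi)=\frac{1-\mathsf T_q(1-2\xi)}{2q^2\xi}.$$
The polynomial $\Phi$ satisfies $\Phi(\sin^2\theta)=\sin^2(q\theta)/(q\sin\theta)^2$. Hence $\Phi(0)=1$ and $0\le\Phi(\xi)\le\min\{1,1/(q^2\xi)\}$ on $[0,1]$. In particular $0\le f\le1$.

*Accuracy.* Let $V_x=\{o\}\cup\{(l,k):u_{lk}(x)=1\}$. This set is connected. The form $\mathcal E_x$ involves only its vertices, so $\ell^2(V_x)$ is invariant under $H_x$. Uniform margins give
$$\mathrm E\,\omega(V_x\setminus\{o\})\le s\sum_{k\ge0}2\cdot2^{-K-k}\cdot5c_k=40s\,2^{-K}.$$
Except with probability $2000\cdot2^{-K}$, we therefore have $\omega(V_x)\le2.02s$. Fix such an $x$. Then $V_x$ is finite.

If $x\in A$, all $v_{lk}$ vanish and $H_x\mathbf 1_{V_x}=0$. The spectral measure of $e_o$ has mass at least $\omega(o)/\omega(V_x)>0.99$ at zero, so $f(x)\ge0.99$.

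If $x\notin A$, some $v_{lk}$ equals one. For $y\in V_x$, write $\phi(y)$ as $\phi(l,k-1)$ plus the increments along the path from $(l,k-1)$ to $y$. These terms belong to distinct edges on at most two arms, and $\sum_k1/c_k=3$. Cauchy–Schwarz gives $\phi(y)^2\le6\,\mathcal E_x(\phi)$. Hence $\|\phi\|^2\le13s\,\mathcal E_x(\phi)$ on $\ell^2(V_x)$, and $f(x)\le13s/q^2<0.01$.

*Cost.* In the orthonormal vertex basis, $H_x=\sum_e\{u_e(x)B_e+v_e(x)B'_e\}$. Here $B_e$ and $B'_e$ are fixed matrices supported on the endpoints of the edge $e$.

Expand $\langle e_o,H_x^je_o\rangle$ over sequences of $j$ edges. A term can be nonzero only if its edges form a connected set touching the root. If its deepest edge on arm $l$ is $(l,k)$, then it uses $k+1$ distinct edges of that arm. It involves coordinate $l$ only up to level $K+k\le K(k+1)$. All resulting cuboids thus have resolution at most $Kj$.

Let $G=\sum_e(|B_e|+|B'_e|)$, with entrywise absolute values. Its quadratic form is
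$$\sum_{l,k}c_k\big[\{\phi(l,k)+\phi(l,k-1)\}^2+\phi(l,k-1)^2\big]\le\tfrac32\|\phi\|^2.$$
The absolute coefficients of the expansion therefore sum to at most $(2K)^j\langle e_o,G^je_o\rangle\le(3K)^j$. Finally, $\Phi$ has degree $q-1$, and its absolute coefficients sum to at most $\mathsf T_q(3)\le6^q$. This gives the stated cost. ∎

**Lemma S1.4.** *Let $\delta,L,m$ be as in Section 2.2, and let $A$ be a nonempty box of dimension at most $d$. There is an $f$ of cost $(CmL,L^{Cm})$, with $C$ absolute, such that $|f|\le1$ and $\mathrm E|f-\mathbf 1_A|\le\delta/8$ under every law with uniform margins.*

*Proof.* Since $m$ increases with $d$, assume that the dimension is $d$. Let $K=\lceil2L\rceil+16\le4L$.

If $d\le L$, shrink each side of $A$ to the grid of level $K$, and let $f$ be the indicator of the result. It has cost $(dK,(2K)^d)$, and its error is at most $2d\,2^{-K}\le\delta/8$.

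If $d>L$, split the coordinates into $g=\lceil L\rceil$ nonempty groups of size at most $2d/g$. Lemma S1.3 gives approximations $f_1,\dots,f_g$ to the corresponding factors of $\mathbf 1_A$. Each has cost $(Kq,(18K)^q)$ with $q=38\sqrt{2d/g}$. All are accurate within $0.01$, except on an event of probability at most $2000g2^{-K}\le\delta/32$.

We combine them by the method of Sherstov (2013). Put $h_0(y)=y$, and for $j\ge1$ put
$$h_j(y)=(y-\tfrac12)\binom{2j}{j}\{y(1-y)\}^j.$$
The identity $\sum_{j\ge0}\binom{2j}ju^j=(1-4u)^{-1/2}$ shows that $\sum_jh_j(y)=\mathbf 1(y>1/2)$ for $y\in[0,1]\setminus\{1/2\}$. It also shows that $\sum_j|h_j(y)|\le1$ on $[0,1]$. Define
$$f=\sum_{j_1+\dots+j_g\le g}\ \prod_{i=1}^gh_{j_i}(f_i).$$
Then $|f|\le1$ everywhere.

When all $f_i$ are accurate, the untruncated sum equals $\mathbf 1_A$. Moreover $|h_j(f_i)|\le\frac12(0.04)^j$ for $j\ge1$, so $\sum_j8^j|h_j(f_i)|\le2$. The omitted terms total at most $8^{-g}2^g\le\delta/16$. Thus $\mathrm E|f-\mathbf 1_A|\le\delta/16+2\delta/32$.

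As a polynomial in the $f_i$, the function $f$ has degree at most $3g$. It is a sum of at most $4^g$ products, and the absolute coefficients of $h_j$ sum to at most $\frac32 8^j$. So $f$ has cost $(3gqK,\ 48^g(18K)^{3gq})$. Since $gq\le76\sqrt{dL}$, the lemma follows. ∎

The next lemma is the dual form of the degree bound in Nisan and Szegedy (1994). We include the short argument. Write $|z|=\sum_lz_l$.

**Lemma S1.5.** *Let $h:\{0,\dots,s\}\to[0,1]$ satisfy $a:=h(0)-h(1)>2\epsilon>0$. There is a symmetric function $\psi$ on $\{0,1\}^s$ with*
$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)h(|z|)\ge\epsilon,$$
*that is orthogonal to all polynomials of degree less than $\sqrt{s(a-2\epsilon)/(1+a)}$.*

*Proof.* Suppose a univariate polynomial of degree $j$ is within $\epsilon$ of $h$ on $\{0,\dots,s\}$. Its largest absolute derivative $\Lambda$ on $[0,s]$ is at least $a-2\epsilon$. Its range there has length at most $1+2\epsilon+\Lambda$. Markov's inequality for polynomials gives $\Lambda\le j^2(1+2\epsilon+\Lambda)/s$, so $j^2\ge s(a-2\epsilon)/(1+a)$.

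Thus $h$ is at uniform distance at least $\epsilon$ from the polynomials of smaller degree. By duality, some signed measure on $\{0,\dots,s\}$ of total variation one annihilates them and integrates $h$ to at least $\epsilon$. Spread its mass at $w$ evenly over $\{z:|z|=w\}$. This preserves orthogonality, because the average over that set of a monomial of degree $j$ is a polynomial in $w$ of degree at most $j$. ∎

Let $\lambda$ be the uniform law for $\mathbf Y$. Let $\sigma(y)=1$ if $y_1<1/2$, and $\sigma(y)=-1$ otherwise.

**Lemma S1.6.** *Let $F_{\mathbf X}$ have uniform margins, and let $\nu$ be a signed measure of total mass zero with $|\nu|\le F_{\mathbf X}$. Then $F=F_{\mathbf X}\otimes\lambda+\nu\otimes(\sigma\lambda)$ is a law with marginals $F_{\mathbf X}$ and $\lambda$, and the following hold.*

*(i) $\kappa(F)\ge|\nu(A)|/2$ for every box $A$.*

*(ii) If $\nu$ vanishes on all cuboids of resolution at most $R+1$, then $F$ is $R$-hidden.*

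*(iii) If $|\nu(A)|\le\zeta$ for all cuboids $A$, then $\mathrm P_F(p_T\le t)\le te^{2n\zeta}$ for all $T$ and $t\ge0$.*

*Proof.* The marginals are immediate, and (i) follows by considering $A\times\{y_1<1/2\}$. For (ii), each table of resolution at most $R$ has the same cell probabilities under $F$ and $F^0$.

For (iii), let $A^0,A^1$ be the two $\mathbf X$-halves of $T$. Condition on which observations have $\mathbf X$ in $A^0$ and which in $A^1$. Then $p_T$ depends only on the $\mathbf Y$-values of these observations. Those values are independent, with densities at most $1+|\nu(A^u)|/F_{\mathbf X}(A^u)$ relative to $\lambda$. If they had law $\lambda$, the event $p_T\le t$ would have probability at most $t$. Bounding the likelihood ratio and averaging over the conditioning gives
$$\mathrm P_F(p_T\le t)\le t\{1+|\nu(A^0)|+|\nu(A^1)|\}^n\le te^{2n\zeta}.\qquad∎$$

The constructions use two further facts. First, a measure of total mass below one, whose univariate margins have densities at most one, can be *completed* to a law with uniform margins. One adds the appropriate multiple of the product of the normalized leftover margins.

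Second, let $J_j$ be the dyadic interval of level $j$ containing $1/3$, and put $J'_j=J_{j-1}\setminus J_j$. Since $1/3=0.0101\ldots$ in binary, $J'_j$ lies to the left of $1/3$ for even $j$ and to the right for odd $j$. Let $U_j$ be the uniform law on $J'_j$.

**Proof of Theorems 2.1 and 2.2.**

*Upper bounds.* Suppose $\kappa(F)\ge\delta$. Choose boxes $A,B$ with $|\mathrm{Cov}\{\mathbf 1_A(\mathbf X),\mathbf 1_B(\mathbf Y)\}|\ge7\delta/8$, and let $f_A,f_B$ be their approximations from Lemma S1.4. Then
$$|\mathrm{Cov}(\mathbf 1_A-f_A,\mathbf 1_B)|\le\delta/8,\qquad|\mathrm{Cov}(f_A,\mathbf 1_B-f_B)|\le\delta/4.$$
Hence $|\mathrm{Cov}(f_A,f_B)|\ge\delta/2$.

Expanding both functions, we find two cuboids of resolution at most $CmL$ whose indicators have absolute covariance at least $\delta L^{-2Cm}/2$. By Lemma S1.1, some table of resolution at most $2CmL$ satisfies
$$\eta_T\ge\frac{\delta L^{-2Cm}}{2(CmL)^2}>0.$$
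This bounds $R(\delta)$. Since $D\le2m^2$, condition (S1) holds once $n\ge\delta^{-2}L^{C'm}$ for a suitable $C'$ depending on $\alpha$. This bounds $N(\delta)$.

*Lower bounds.* By symmetry assume $D_x=d$. Put
$$k=\lfloor L/8\rfloor,\qquad g=\min(d,k),\qquad s=\lfloor d/g\rfloor,\qquad m_0=g\sqrt{s/6}.$$
Then $k\ge\max(2,L/16)\ge L^{1/5}$ and $m_0\ge\sqrt{dg/12}\ge m/14$.

Apply Lemma S1.5 with $h(w)=2^{-w}$ and $\epsilon=1/8$. Take the tensor product of $g$ copies of the result, and fix any remaining coordinates at zero. This gives $\psi$ on $\{0,1\}^d$ with
$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)2^{-|z|}\ge8^{-g},\qquad\sum_z\psi(z)\prod_{l\in S}z_l=0\ \text{ if }|S|<m_0.$$

Define
$$G_0=\frac12U_{2k}+\frac1{2k}\sum_{i=1}^kU_{2k+2i},\qquad G_1=\frac12U_{2k}+\frac1{2k}\sum_{i=1}^kU_{2k+2i-1},$$
$$\nu=2^{-4k}\sum_z\psi(z)\,G_{z_1}\otimes\dots\otimes G_{z_d}.$$
Both $G_0$ and $G_1$ have density at most $2^{4k}$. The measure obtained on replacing $\psi$ by $|\psi|$ can therefore be completed to a law $F_{\mathbf X}\ge|\nu|$. Let $F$ be as in Lemma S1.6.

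The interval $[0,1/3)$ has probability one under $G_0$ and one half under $G_1$. Hence
$$\kappa(F)\ge\tfrac12\nu([0,1/3)^d)\ge2^{-4k-3g-1}\ge2^{-8k}\ge\delta.$$

For a dyadic interval $E$, put $a(E)=G_0(E)$ and $a'(E)=G_1(E)-G_0(E)$. Every such $E$ equals some $J_j$ or lies in some $J'_j$. We can have $a'(E)\ne0$ only if $E=J_j$ with $j\ge2k$, or $E\subset J'_j$ with $j>2k$. In both cases $E$ has level at least $2k$, $a(E)\le1/2$ and $|a'(E)|\le1/(2k)$. Thus $a(E)+k|a'(E)|\le1$ for all $E$.

For a cuboid $A=E_1\times\dots\times E_d$, expanding $\prod_l\{a(E_l)+a'(E_l)z_l\}$ gives
$$|\nu(A)|\le2^{-4k}\sum_{|S|\ge m_0}\prod_{l\in S}|a'(E_l)|\prod_{l\notin S}a(E_l).\tag{S2}$$
The right side vanishes if $A$ has resolution below $2km_0$. By Lemma S1.6(ii),
$$R(\delta)\ge2km_0-1\ge km_0\ge mL/224$$
whenever $km_0\ge1$. If $km_0<1$, the same conclusion follows from $R(\delta)\ge2k-1$, since each $S$ in (S2) is nonempty.

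For every cuboid, the right side of (S2) is at most
$$2^{-4k}k^{-m_0}\prod_l\{a(E_l)+k|a'(E_l)|\}\le2^{-4k}k^{-m_0}\le\delta^{1/4}L^{-m/70}.$$
If $n\le\frac14\delta^{-1/4}L^{m/70}$, Lemma S1.6(iii) gives $\mathrm P_F(p_T\le t)\le e^{1/2}t\le2t$. Every scan then has power at most $2\alpha<1/2$.

Finally, consider other nested dyadic partitions into intervals. In each coordinate choose a longest cell of level $2k-1$. Let $G_1$ be uniform on that cell and $G_0$ uniform on its left half, and use the orthant whose corner is given by the midpoints. The argument for the lower bound on resolution is unchanged. ∎

**Proof of Theorem 2.3.**

*Upper bounds.* We claim that if $\eta_T\le\eta\sqrt{r+1}$ for every table of resolution $r\le R$, then
$$\kappa(F)\le C_D\{\eta+b(R)\}.\tag{S3}$$
Taking $\eta=0$ gives the upper bound in (i). Combining (S3) with (S1) gives (ii).

Fix a box. Call a dyadic interval *relevant* for a coordinate if it is a maximal dyadic subinterval of that side, or an ancestor of one. There are at most four at each level. Call a product of relevant intervals a relevant cuboid. Each stratum contains at most $4^D$ of them.

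A cuboid $Q$ of resolution $r\le R+2$ has a side of level at least $r/D$. Lemma S1.1 therefore gives $|F(Q)-F^0(Q)|\le\eta r^32^{-r/(2D)}$. There are at most $(r+1)^D$ strata of resolution $r$. So these differences sum to at most $C_D\eta$ over all relevant cuboids of resolution at most $R+2$.

Up to a null set, the box is the disjoint union of the products of its maximal dyadic intervals. Those of resolution at most $R+2$ contribute at most $C_D\eta$ to the discrepancy. The rest are covered by the relevant cuboids of resolution exactly $R+2$. The sums of the $F$-masses and of the $F^0$-masses of these covering cuboids differ by at most $C_D\eta$. It remains to bound the latter sum by $C_Db(R)$.

An $\mathbf X$-cuboid whose largest level is $j$ has probability at most $2^{-j}$. Among the $\mathbf X$-strata of resolution $a$, at most $\{D_x(u+1)\}^{D_x}$ have largest level $\lceil a/D_x\rceil+u$. This is because the deficits of the levels from their maximum sum to less than $D_x(u+1)$. The probabilities of the relevant $\mathbf X$-cuboids of resolution $a$ thus sum to at most $C_D2^{-a/D_x}$.

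The same argument applies to $\mathbf Y$. The sum of the $F^0$-masses is therefore at most
$$C_D\sum_{a=0}^{R+2}2^{-a/D_x-(R+2-a)/D_y}\le C'_D\,b(R).$$
This proves (S3).

*Lower bounds.* For $i\ge1$, put
$$\nu^{\mathbf X}_i=4^{-i}\Big(\frac{U_{2i}-U_{2i-1}}2\Big)^{\otimes D_x},$$
and define $\nu^{\mathbf Y}_i$ in the same way. The measure $\sum_i|\nu^{\mathbf X}_i|$ has mass $1/3$ and marginal densities at most $1/2$. Complete it to $F_{\mathbf X}$, and obtain $F_{\mathbf Y}$ likewise. Let
$$\mathcal J=\{(i,j):D_x(2i-1)+D_y(2j-1)>R+2\},$$
$$F=F_{\mathbf X}\otimes F_{\mathbf Y}+\sum_{(i,j)\in\mathcal J}\nu^{\mathbf X}_i\otimes\nu^{\mathbf Y}_j.$$
This is a law with marginals $F_{\mathbf X}$ and $F_{\mathbf Y}$. The measure $\nu^{\mathbf X}_i$ vanishes on a cuboid unless every side has level at least $2i-1$, and similarly for $\mathbf Y$. So $F$ is $R$-hidden.

The orthant $[0,1/3)^D$ shows that $\kappa(F)\ge2^{-D}\sum_{\mathcal J}4^{-i-j}$. Assume $D_x=d$, and let $i_0=\lceil(R+2)/(2d)\rceil+1$. Then $(i_0,1)\in\mathcal J$. If $D_x=D_y$, all $i_0$ pairs with $i+j=i_0+1$ belong to $\mathcal J$. In either case $\kappa(F)\ge c_Db(R)$, which completes (i).

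Under this $F$, each table of resolution at most $R$ has the same law as under $F^0$. Scans confined to these tables have power at most $\alpha$.

Next take the density $1+\sigma(x)\sigma(y)/(4\sqrt n)$, which has $\kappa\ge1/(16\sqrt n)$. The chi-squared divergence of the sample from a uniform sample is at most $e^{1/16}-1$. Every level-$\alpha$ test thus has power at most $\alpha+0.13<1/2$. Whichever of the two alternatives has the larger $\kappa$ proves (iii). ∎

**Proof of Corollary 2.1.** We show that the power is at most $2\alpha$ whenever $F$ is $R$-hidden for $R=\min(3R_{\max},R_{\max}+D)$. Both statements then follow from Theorems 2.1 and 2.3(i).

A *lineage* is a sequence of tables $T_0,\dots,T_j$ in which $T_0$ has resolution $R^*$ and each later table sits on a half cuboid of the previous one. There are at most $M_{R^*}(4D_xD_y)^j$ lineages with $j$ steps.

Suppose $T_j$ has resolution $r\le R_{\max}$. Refine the stratum of its cuboid by one level in each coordinate that some $T_i$ splits. The counts in this stratum determine all tables of the lineage. Its resolution is at most $\min(3r+2,r+D)\le R+2$. By Lemma S1.1, the tables of the lineage have the same joint law under $F$ as under $F^0$.

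Under $F^0$ we use the principle behind Theorem 2.2 in the arXiv version of Gorsky and Ma. Randomly permute the $\mathbf Y$-values among the observations in the cuboid of $T_i$. This preserves the law of the sample and makes $T_i$ hypergeometric given its margins. It changes no earlier table, because that cuboid lies within one row or one column of each of them. So $p_{T_i}$ is valid conditionally on the earlier tables, and
$$\mathrm P(p_{T_0}<p^*,\dots,p_{T_{j-1}}<p^*,\ p_{T_j}\le t)\le(p^*)^jt.$$

At least $M=\sum_{r\le R^*}M_r$ tables are tested. A rejection under either correction therefore requires a tested table with $p_T\le\alpha/M$. A union bound over the exhaustively tested tables and over all lineages bounds the power by
$$\alpha\sum_{j\ge0}(4D_xD_yp^*)^j\le2\alpha.\qquad∎$$

**Proof of Theorem 3.1.** Apply Lemma S1.5 with $s=d$, $h(w)=\mathbf 1(w=0)$ and $\epsilon=1/2-\gamma$. The resulting $\psi$ is symmetric, satisfies $\psi(0)\ge1/2-\gamma$, and is orthogonal to polynomials of degree below $\sqrt{\gamma d}$. In particular, its positive and negative parts each have mass $1/2$.

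Draw $z$ from $|\psi|$. Put $\rho=\mathrm P(z_1=1)\in(0,1)$, $I=[\rho/2,1-\rho/2)$ and $Q=I^d$. Let $G_0$ be uniform on $I$ and $G_1$ uniform on its complement.

Given $z$, draw the $X_l$ independently from $G_{z_l}$. Draw $Y$ uniformly from $[0,1/2)$ if $\psi(z)>0$, and from $[1/2,1)$ otherwise. All margins are uniform and $\mathbf X$ is exchangeable. The joint law has the form in Lemma S1.6, with $\nu=\sum_z\psi(z)\bigotimes_lG_{z_l}$.

We have $\mathbf X\in Q$ exactly when $z=0$, and then $Y<1/2$. The two events in (i) thus differ with probability $1/2-\psi(0)\le\gamma$.

Let $A$ be a cuboid with $j$ sides other than $[0,1)$. If $j<\sqrt{\gamma d}$, orthogonality gives $\nu(A)=0$. Lemma S1.6(ii) then proves (ii). Otherwise, each of these sides has probability at most $1/2$ under both $G_0$ and $G_1$, by their symmetry about $1/2$. Hence $|\nu(A)|\le2^{-\sqrt{\gamma d}}$ for every cuboid. Lemma S1.6(iii) and a union bound prove (iii). ∎
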